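# Mean Value Fixed Points of Step Length Adaptation on Ridge Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arnold and MacLeod (2006) computed the step lengths at which four adaptation mechanisms for evolution strategies are in balance on noisy ridge functions. Their results concern expected values, fixed population sizes, and the limit of infinite dimension. This paper gives a short, self-contained proof of those results, in the same setting and with the same criteria for balance. The proof rests on one identity: when the distance from the ridge axis is stationary, a step loses to curvature the fraction $\sin^2\theta$ of its linear gain, where $\theta$ is the angle between gradient and axis. Three of the mechanisms simply prescribe that fraction. The fourth mechanism and the optimal noise free step length follow from a single derivative. As in the original work, convergence of the stochastic algorithms is not proved.

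**Keywords**

Evolution strategies, ridge functions, step length adaptation, mean value analysis.

## 1 Introduction

An evolution strategy that follows a ridge faces a trade-off. Longer steps cover more ground, but they also hold the search point farther from the ridge axis, where selection says less about the direction of the axis. Arnold and MacLeod (2006) determine how four mechanisms resolve that trade-off: cumulative step length adaptation, mutative self-adaptation, two-point adaptation, and hierarchically organised strategies. Their report has no numbered theorem. Its main result is the set of limit laws in its Eqs. (15)–(20), (24)–(27), (31), (34), (39), and (40), cited below as (AM 15) and so on. We prove all of these laws and collect them in Theorem 1.

The original derivation splits each step into three components and applies a quoted lemma on concomitants of order statistics to two of them. For cumulative adaptation it imports a stationarity condition from Arnold and Beyer (2006), omitting the proof because of its length. It then eliminates the mutation strength separately for each mechanism, in the hierarchical case after an implicit differentiation. Later work on ridges includes Meyer-Nieberg (2007) on self-adaptation and Beyer and Hellwig (2012) on hierarchical strategies. We know of no shorter derivation of the laws considered here.

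Several of our ingredients are established. The division of progress into a gain and a loss, and the reduction of the loss by recombination, are central to Beyer (2001). The Gaussian regression in Lemma 1 is the standard device behind concomitants (David and Nagaraja, 1998). Akimoto et al. (2020) prove single step limits of the same kind for convex quadratic functions. Imposing stationarity on the components and the length of the search path is the method of Arnold (2002); see Omeradzic and Beyer (2024) for a recent account.

The simplification made here is to work with the ratio of loss to gain. Stationarity fixes that ratio as a function of one angle, whatever the topology and the noise, so no mutation strength has to be eliminated. Projecting the search path onto the gradient shows that cumulative and two-point adaptation respond to the same quantity. Finally, parametrising the stationary states by distance makes the progress rate an explicit function.

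All limits are proved from the sampling distribution. The criteria for balance are those of Arnold and MacLeod, and each is stated where it is used. They are modelling choices that disregard fluctuations, in their work as in ours.

Section 2 establishes the identity and the derivative on which the rest depends. Sections 3 to 6 treat one mechanism each, and Section 7 assembles the theorem.

## 2 Preliminaries

This section fixes the notation, analyses one step, and describes the stationary states.

### 2.1 Basic Strategy

Fix $1\le\mu<\lambda$. At a search point $\mathbf x\in\mathbb R^N$, the $(\mu/\mu,\lambda)$-ES draws independent standard normal vectors $\mathbf z^{(1)},\dots,\mathbf z^{(\lambda)}$ and observes the values $f(\mathbf x+\sigma\mathbf z^{(i)})+\sigma_\epsilon\zeta_i$. The $\zeta_i$ are further independent standard normal variates. With $\bar{\mathbf z}$ the mean of the $\mu$ vectors that have the largest observed values, the strategy moves to $\mathbf x'=\mathbf x+\sigma\bar{\mathbf z}$.

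Primes mark values after one step, and expectations are conditional on the current state. The progress rate is $\varphi=\mathrm E[\sigma\bar z_1]$. We write $c=c_{\mu/\mu,\lambda}>0$ for the expected mean of the $\mu$ largest of $\lambda$ independent standard normal variates.

### 2.2 The Ridge Function Class

Let $\mathbf e_1$ be the first unit vector, and let $\perp$ indicate projection onto its orthogonal complement. For $d>0$ and $\alpha\ge1$, the ridge function is

$$f(\mathbf x)=x_1-dR^\alpha,\qquad R=\|\mathbf x_\perp\|. \tag{1}$$

For $R>0$ put $h=\alpha dR^{\alpha-2}$. The gradient $\mathbf g$ and its angle $\theta$ with the axis satisfy

$$\mathbf g=\mathbf e_1-h\mathbf x_\perp,\qquad \tan\theta=hR,\qquad \|\mathbf g\|=1/\cos\theta. \tag{2}$$

### 2.3 Normalisations

For $\alpha>1$, multiplying all lengths and fitness values by $(\alpha d)^{1/(\alpha-1)}$ reduces the problem to the case $\alpha d=1$. We use these units, in which $R$ is the normalised distance $\varrho$ of Arnold and MacLeod. On the sharp ridge, $\alpha=1$, no rescaling changes $d$, and $\tan\theta=d$ at every distance. Define

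$$\sigma^*=\frac{N\sigma}{\mu c},\qquad \sigma_\epsilon^*=\frac{N\sigma_\epsilon}{\mu c},\qquad \varphi^*=\lim_{N\to\infty}\frac{N\varphi}{\mu c^2}. \tag{3}$$

Throughout, $N\to\infty$ with $R>0$, $\sigma^*>0$, and $\sigma_\epsilon^*\ge0$ fixed. In particular, $\vartheta=\sigma_\epsilon/\sigma$ is fixed.

### 2.4 Single Step Performance

Put

$$S=\sqrt{\|\mathbf g\|^2+\vartheta^2},\qquad A=\frac{c\|\mathbf g\|^2}{S},\qquad B=\frac{ch\sigma^*}{2}. \tag{4}$$

The following lemma shows that, in units of $\sigma$, a step gains $A$ on average from the gradient and loses $B$ to curvature.

**Lemma 1.** *Let $\mathbf z$ be the mean of $k$ of the mutation vectors, chosen by any rule, and fix $\beta>0$. Then, with errors whose expected absolute values tend to zero,*

$$h\sigma\|\mathbf z_\perp\|^2=\frac{2\mu}{k}B+o(1),\qquad \frac{f(\mathbf x+\beta\sigma\mathbf z)-f(\mathbf x)}{\sigma}=\beta\,\mathbf g\cdot\mathbf z-\beta^2\frac{\mu}{k}B+o(1). \tag{5}$$

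*Moreover, $\mathrm E\bar{\mathbf z}$ lies in the plane spanned by $\mathbf e_1$ and $\mathbf x_\perp$, and*

$$\Big\|\mathrm E\bar{\mathbf z}-\frac cS\,\mathbf g\Big\|\to0,\qquad \mu\,\mathrm E\|\bar{\mathbf z}\|^2=N+o(\sqrt N). \tag{6}$$

*Proof.* A subscript $I$ denotes the mean over an index set $I$. The number of index sets does not depend on $N$, so it suffices to prove Eq. (5) for $\mathbf z=\mathbf z_I$ with $I$ fixed. Then $k\|\mathbf z_\perp\|^2$ is $\chi^2_{N-1}$-distributed, which gives the first statement. The trial step changes $R^2$ by

$$\delta=2\beta\sigma\,\mathbf x_\perp\cdot\mathbf z+\beta^2\sigma^2\|\mathbf z_\perp\|^2,$$

which is $O(1/N)$ in every $L^p$ with $p<\infty$. Uniformly for $\delta\ge-R^2$,

$$d(R^2+\delta)^{\alpha/2}=dR^\alpha+h\delta/2+O(\delta^2+|\delta|^{\alpha+1}).$$

The remainder is $O(N^{-2})=o(\sigma)$ in $L^1$, and the second statement follows.

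By Eq. (5) with $k=\beta=1$, the offspring are ranked by $U_i+o(1)$, where the $U_i=(\mathbf g\cdot\mathbf z^{(i)}+\vartheta\zeta_i)/S$ are independent and standard normal. With probability tending to one, the selected set is therefore the set $J$ of indices of the $\mu$ largest $U_i$.

The residuals $\mathbf r^{(i)}=\mathbf z^{(i)}-U_i\mathbf g/S$ are jointly Gaussian with the $U_j$ and uncorrelated with them, hence independent of them. Thus $\mathbf z_J=U_J\mathbf g/S+\mathbf r_J$ is a sum of two independent terms, with

$$\mathrm EU_J=c,\qquad \mathrm E\mathbf r_J=\mathbf 0,\qquad \mu\,\mathrm E\|\mathbf r_J\|^2=N-\|\mathbf g\|^2/S^2.$$

This proves Eq. (6) for $\mathbf z_J$. For any unit vector $\mathbf w$ and any fixed $I$ of size $\mu$, both $\mathbf w\cdot\mathbf z_I$ and $(\mu\|\mathbf z_I\|^2-N)/\sqrt N$ have second moment at most 2. By the Cauchy–Schwarz inequality, changing the selected set on an event of vanishing probability changes their expectations by $o(1)$, uniformly in $\mathbf w$. So Eq. (6) holds for $\bar{\mathbf z}$.

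Finally, the law of $\bar{\mathbf z}$ is invariant under orthogonal maps that fix $\mathbf e_1$ and $\mathbf x_\perp$, so its mean lies in their span. ∎

Call $(R,\sigma^*)$ *stationary* if the expected change of $R^2$ vanishes to leading order, that is, if it is $o(1/N)$. By Lemma 1,

$$\frac h{2\sigma}\mathrm E[R'^2-R^2]=h\,\mathbf x_\perp\cdot\mathrm E\bar{\mathbf z}+\frac{h\sigma}2\mathrm E\|\bar{\mathbf z}_\perp\|^2\;\to\;B-\frac cS\tan^2\theta .$$

Stationarity is therefore the identity

$$\boxed{B=A\sin^2\theta.} \tag{7}$$

For the rest of this section let $\alpha d=1$, and write $u=R^\alpha$ and $q=\tan^2\theta=u^{2-2/\alpha}$. Eq. (7) then reads $\sigma^*S=2u$, and Eq. (6) gives $\varphi^*=\sigma^*/S$. Hence

$$\sigma^{*2}=\frac{4u^2-\sigma_\epsilon^{*2}}{1+q},\qquad \varphi^*=\frac{2u-\sigma_\epsilon^{*2}/(2u)}{1+q}, \tag{8}$$

which are (AM 15–17). In the form $\sigma^{*2}=(4-\sigma_\epsilon^{*2}u^{-2})/(u^{-2}+u^{-2/\alpha})$, the numerator is nondecreasing and the denominator has negative derivative. So $u\mapsto\sigma^*$ maps $(\sigma_\epsilon^*/2,\infty)$ onto $(0,\infty)$ with positive derivative, and $u$ parametrises the stationary states.

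### 2.5 Optimal Performance

Since $\mathrm dq/\mathrm du=(2-2/\alpha)q/u$, the quotient rule gives

$$\alpha(1+q)^2\,\frac{\mathrm d\varphi^*}{\mathrm du}=2\alpha-2(\alpha-2)q+\frac{\sigma_\epsilon^{*2}}{2u^2}\big(\alpha+(3\alpha-2)q\big). \tag{9}$$

Suppose there is no noise, so that $\varphi^*=2u/(1+q)$. For $\alpha\le2$ the progress rate increases with $u$, without bound if $\alpha<2$ and toward 2 if $\alpha=2$. For $\alpha>2$ it is maximal at $q=\alpha/(\alpha-2)$, where Eq. (8) gives (AM 18–20):

$$R^{2(\alpha-1)}=\frac{\alpha}{\alpha-2},\qquad \sigma^{*2}=\frac2{\alpha-1}\Big(\frac{\alpha^\alpha}{\alpha-2}\Big)^{\frac1{\alpha-1}},\qquad \varphi^*=\frac{\big(\alpha^\alpha(\alpha-2)^{\alpha-2}\big)^{\frac1{2(\alpha-1)}}}{\alpha-1}. \tag{10}$$

## 3 Cumulative Step Length Adaptation

This mechanism (Ostermeier et al., 1994) lengthens the steps when recent steps point in similar directions.

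### 3.1 Algorithm

With $\eta=1/\sqrt N$ and $a=\sqrt{\mu\eta(2-\eta)}$, the search path $\mathbf s$ and the mutation strength are updated by

$$\mathbf s'=(1-\eta)\mathbf s+a\bar{\mathbf z},\qquad \ln\frac{\sigma'}{\sigma}=\frac{\eta(\|\mathbf s'\|^2-N)}{2N}. \tag{11}$$

### 3.2 Analysis

By symmetry, the path matters only through its length and its inner products with $\mathbf e_1$ and $\mathbf x_\perp$. Scale these as

$$W(\mathbf v)=\frac\eta a\,\mathbf s\cdot\mathbf v,\qquad L=\eta(\|\mathbf s\|^2-N).$$

The criterion for balance is that no state variable changes in expectation, to leading order. Precisely, the path is *at rest* if the expected changes of $W(\mathbf e_1)$, $W(\mathbf x_\perp)$, and $L$ are $o(\eta)$. A stationary state is *balanced* if $\mathrm E\ln(\sigma'/\sigma)=o(1/N)$ for some path at rest. Since $N\ln(\sigma'/\sigma)=L'/2$, balance forces $L\to0$, so we need only consider paths with $\|\mathbf s\|=O(\sqrt N)$.

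Let $\mathbf v=k_1\mathbf e_1+k_2\mathbf x_\perp$ with constant coefficients, so that $\mathbf v'=\mathbf v+k_2\sigma\bar{\mathbf z}_\perp$. Then

$$\mathbf s'\cdot\mathbf v'=(1-\eta)\,\mathbf s\cdot\mathbf v+a\,\bar{\mathbf z}\cdot\mathbf v'+(1-\eta)k_2\sigma\,\mathbf s\cdot\bar{\mathbf z}_\perp.$$

The last term has expectation $O(N^{-1/2})=o(a)$. Consequently,

$$\mathrm E[W'(\mathbf v')-W(\mathbf v)]/\eta=\mathrm E[\bar{\mathbf z}\cdot\mathbf v']-W(\mathbf v)+o(1).$$

The two inner products are thus at rest exactly when $W(\mathbf v)=\mathrm E[\bar{\mathbf z}\cdot\mathbf v']+o(1)$ for every such $\mathbf v$. These values are bounded by Lemma 1. For the gradient, $\mathbf v=\mathbf g$, we obtain

$$W(\mathbf g)=\mathbf g\cdot\mathrm E\bar{\mathbf z}-h\sigma\,\mathrm E\|\bar{\mathbf z}_\perp\|^2+o(1)\;\to\;A-2B. \tag{12}$$

Now square the path update. As $a^2/\eta\to2\mu$ and $\mathrm E\bar{\mathbf z}$ lies in the plane on which $W$ is bounded, Eq. (6) gives

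$$\begin{aligned}\mathrm E[L'-L]/\eta&=\eta(2-\eta)\big(\mu\mathrm E\|\bar{\mathbf z}\|^2-\|\mathbf s\|^2\big)+2(1-\eta)a\,\mathbf s\cdot\mathrm E\bar{\mathbf z}\\&=-(2-\eta)L+\frac{4\mu c}{S}W(\mathbf g)+o(1).\end{aligned}$$

So $L$ is at rest exactly when $L\to2\mu c(A-2B)/S$. Paths at rest exist for large $N$, because the conditions prescribe only two components of size $O(N^{1/4})$ and a squared length of $N+O(\sqrt N)$. For such paths,

$$N\,\mathrm E\ln\frac{\sigma'}\sigma\;\to\;\frac{\mu c}{S}(A-2B). \tag{13}$$

Balance therefore means $A=2B$, which is the imported condition (AM 23). By Eq. (7), $A-2B=A\cos2\theta$, so the state is balanced if and only if $\theta=45^\circ$. For $\alpha>1$, Eq. (8) turns this into (AM 24–26):

$$R=1,\qquad \sigma^*=\sqrt{2-\sigma_\epsilon^{*2}/2},\qquad \varphi^*=1-\sigma_\epsilon^{*2}/4. \tag{14}$$

This state exists precisely when $\sigma_\epsilon^*<2$, the threshold (AM 27). For $\sigma_\epsilon^*\ge2$ every stationary state has $u>1$, and the drift in Eq. (13) is negative. On the sharp ridge the drift at a stationary state has the sign of $1-d^2$, so balance holds only for $d=1$.

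## 4 Mutative Self-Adaptation

Here the offspring use different mutation strengths and pass them on if they survive.

### 4.1 Algorithm

Let $\beta>1$. Half of the offspring are generated with mutation strength $\sigma\beta$ and half with $\sigma/\beta$. Then $\sigma$ is moved toward the geometric mean of the survivors' values. As in the original analysis, $\lambda$ is even and $\mu$ is odd.

### 4.2 Analysis

The criterion of Arnold and MacLeod, which builds on Lunacek and Whitley (2006), compares the expected noisy fitness of the $(\mu+1)/2$th best offspring in each half. A stationary state is *balanced* if, in units of $\sigma$ and in the limit $N\to\infty$, the two values agree to first order in $\beta-1$.

Let $e$ be the expectation of the $(\mu+1)/2$th largest of $\lambda/2$ independent standard normal variates. An order statistic changes by no more than the largest change in the sample. Hence Eq. (5) with $k=1$ shows that the expected improvements over $f(\mathbf x)$, in units of $\sigma$, tend to $M(\beta)$ and $M(1/\beta)$, where

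$$M(\beta)=e\sqrt{\beta^2\|\mathbf g\|^2+\vartheta^2}-\beta^2\mu B.$$

The derivative of $M$ at $\beta=1$ is $(e/c)A-2\mu B$. By Eq. (7), the state is balanced if and only if

$$\sin^2\theta=\frac e{2\mu c}. \tag{15}$$

If $\mu\ge\lambda/2$, then $e\le0$ by symmetry, and the smaller mutation strength is always favoured. If $\mu<\lambda/2$, the $\mu$ largest of $\lambda$ standard normal variates all have positive means, and the mean of the largest exceeds $e$. Thus $0<e<\mu c$, and Eq. (15) determines an angle below $45^\circ$. For $\alpha>1$ it is (AM 31):

$$R^{2(\alpha-1)}=\frac{e}{2\mu c-e}. \tag{16}$$

On the sharp ridge with $d=1$ the angle is $45^\circ$, so again the smaller mutation strength is always favoured.

## 5 Two-Point Adaptation

This mechanism, derived from Salomon (1998), tests whether the step just taken should have been longer.

### 5.1 Algorithm

The points $\mathbf x+\beta\sigma\bar{\mathbf z}$ and $\mathbf x+\beta^{-1}\sigma\bar{\mathbf z}$ are evaluated. The mutation strength is raised by a fixed factor if the first is better, and lowered by that factor otherwise.

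### 5.2 Analysis

Balance is defined as in Section 4.2, with the two test points in place of the two offspring. By Lemma 1 with $k=\mu$, the expected improvement at the first point, in units of $\sigma$, tends to $\beta A-\beta^2B$. Its derivative at $\beta=1$ is $A-2B$, the quantity that the search path records in Eq. (12). The balanced states are therefore those of cumulative adaptation, which proves (AM 34).

## 6 Hierarchically Organised Strategies

These strategies (Herdy, 1992) judge a mutation strength by its effect over many steps.

### 6.1 Algorithm

Two copies of the basic strategy start from the same point and run for $\gamma$ steps, with mutation strengths $\sigma\beta$ and $\sigma/\beta$. The copy with the better final fitness supplies the next search point and mutation strength. The normalised period $\gamma^*=\gamma\mu c^2/N$ is held fixed, and $\alpha d=1$.

### 6.2 Analysis

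Arnold and MacLeod model each copy as spending the whole period in the stationary state of its own mutation strength, and they compare expected values. Apart from the common initial value of $x_1$, the final fitness of a copy in this model is $\gamma\varphi-dR^\alpha$, which tends to $\gamma^*\varphi^*-u/\alpha$. A stationary state is *balanced* if the values of the two copies agree to first order in $\beta-1$.

Because $\mathrm d\sigma^*/\mathrm du>0$, we may differentiate with respect to $u$. Balance is then the condition $\alpha\,\mathrm d\varphi^*/\mathrm du=1/\gamma^*$. By Eq. (9) it reads

$$\frac{(1+q)^2}{\gamma^*}=2\alpha-2(\alpha-2)q+\frac{\sigma_\epsilon^{*2}}{2u^2}\big(\alpha+(3\alpha-2)q\big). \tag{17}$$

Multiplied by $2\gamma^*u^2$, this is (AM 39).

For $\alpha>1$ and no noise, Eq. (17) becomes

$$\frac{1+q}{\gamma^*}=\frac{4(\alpha-1)}{1+q}-2(\alpha-2).$$

The left side increases with $q$ and the right side decreases. Comparing them at $q=0$ shows that a positive solution exists precisely when $\gamma^*>1/(2\alpha)$. It is unique, and the quadratic formula gives (AM 40):

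$$R^{2(\alpha-1)}=q=\sqrt{(\alpha-2)^2\gamma^{*2}+4(\alpha-1)\gamma^*}-1-(\alpha-2)\gamma^*. \tag{18}$$

At $\gamma^*=1$ the solution is $q=1$, as in Sections 3 and 5. Raising $\gamma^*$ lowers the left side toward zero. So $q$ increases with $\gamma^*$, tending to $\alpha/(\alpha-2)$ if $\alpha>2$ and to infinity otherwise. In both cases the progress rate increases to its supremum from Section 2.5.

## 7 Summary and Conclusions

The preceding sections prove the following statement.

**Theorem 1** (the limit laws of Arnold and MacLeod). *Fix $1\le\mu<\lambda$, $\alpha>1$, $d>0$, and $\sigma_\epsilon^*\ge0$, use the units of Section 2.3, and let $N\to\infty$. There is a stationary state at distance $R$ if and only if $2R^\alpha>\sigma_\epsilon^*$. Its mutation strength and progress rate are given by Eq. (8). Without noise, the progress rate increases with the mutation strength if $\alpha\le2$ and is maximal at Eq. (10) if $\alpha>2$. Under the criteria of Sections 3 to 6, the balanced stationary states are as follows.*

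- ***Cumulative step length adaptation and two-point adaptation*** *are balanced exactly at the state of Eq. (14), which exists if and only if $\sigma_\epsilon^*<2$.*
- ***Mutative self-adaptation**, with $\lambda$ even and $\mu$ odd, has no balanced state if $\mu\ge\lambda/2$. Otherwise a stationary state is balanced if and only if it satisfies Eq. (16).*
- ***Hierarchically organised strategies*** *are balanced exactly at the stationary states that satisfy Eq. (17). Without noise there is such a state if and only if $\gamma^*>1/(2\alpha)$. It is given by Eq. (18), and its progress rate increases to the supremum over all stationary states as $\gamma^*\to\infty$.*

*On the sharp ridge, $\alpha=1$, the balance conditions $\theta=45^\circ$ and Eq. (15) apply with $\tan\theta=d$, and Eqs. (8) and (17) apply for $d=1$.*

The angle $\theta$ makes the mechanisms easy to compare. For $\alpha>2$ and no noise, the optimal state has $\sin^2\theta=\alpha/(2\alpha-2)$, which exceeds $1/2$. Cumulative and two-point adaptation prescribe $1/2$, and self-adaptation prescribes $e/(2\mu c)$, which is smaller still. Noise does not move the balanced distances of these three mechanisms because it enters their balance conditions and Eq. (7) only through $A$, which cancels.

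Like the original analysis, Theorem 1 locates the points at which expected changes vanish. The remarks of Arnold and MacLeod on long-term behaviour, such as the collapse of the step length under strong noise, correspond here only to the signs of those expected changes. Proving that the stochastic algorithms concentrate near the balanced states would require control of fluctuations over many steps, and is left for future work.
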